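# Minimum Number of Controls Guaranteeing Zero Duality Gap for Optimal Power Flow Without Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sojoudi and Lavaei showed that $|\mathcal L|-n+1$ controllable phase shifters close the duality gap of the optimal power flow (OPF) problem on a connected network with $n$ buses and $|\mathcal L|$ lines, provided loads may be over-satisfied. This paper determines the price of dropping that proviso. Lines are assumed lossy and inductive, each with limits on its total active flow and its total loss. It is proved that, for every such network, the minimum number of scalar controls guaranteeing zero duality gap for all loads, limits and convex costs is exactly $2|\mathcal L|-n+1$. This number is attained by ideal phase shifters after each line is split into two parallel circuits. The lower bound covers arbitrary devices that have a compact control range, a Lipschitz response and a neutral setting, and whose dissipation counts as line loss. Among networks built from lossy parallel circuits and phase shifters, those with a guaranteed zero gap are characterized completely. For such networks, realizing the whole second-order cone relaxation with no circuit exceeding its share of the line loss by more than a factor $1+\varepsilon$ takes $\log_2(1/\varepsilon)+O(1)$ phase shifters per line.

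## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest dispatch that a power network can carry within its operating limits. Its constraints are nonconvex. Second-order cone programming (SOCP) and semidefinite programming relaxations were proposed in [2] and [3], and the work [4] began the study of when the duality gap of OPF vanishes.

Sojoudi and Lavaei [1] turned this into a design question: how few devices must be added to a network so that OPF becomes easy for all loads, limits and convex costs? They proved that phase shifters on the $|\mathcal L|-n+1$ lines outside a spanning tree give zero duality gap if *load over-satisfaction* is allowed, that is, if each bus may discard unlimited active and reactive power. Farivar and Low [5] obtained a parallel result in the branch flow model.

Over-satisfaction is a substantial assumption. It can lead to dispatches with loads far above their true values [6]. Without it, the relaxations can fail on two buses [7], and feasibility is NP-hard on trees [8]. Earlier results that weaken the assumption restrict the data in some other way. Theorem 6 of [1] removes the upper voltage limit and the line limits at a bus and constrains the nearby admittances. The paper [9] dispenses with over-satisfaction under additional hypotheses on the instance. The survey [10] organizes the conditions for radial networks and networks with phase shifters into restrictions on injection bounds, voltage bounds and angles. To the best of our knowledge, no network modification was known to work for all data under exact power balance, and no bound was known on the number of controls that such a modification needs.

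This paper settles both questions for lossy inductive lines whose total active flow and total loss are limited.

- Splitting each line into two equal circuits and installing $2|\mathcal L|-n+1$ ideal phase shifters makes every point of the SOCP relaxation physically attainable (Theorem 1).
- On no network do fewer scalar controls suffice. This holds for all devices in the general model of Definition 1, and it holds at nominal voltage with arbitrarily small line ratings (Theorem 2).
- A network of parallel circuits and phase shifters has zero gap for all data if and only if it meets a forest condition and a polygon condition (Theorem 3).
- If the circuits of a line must also share its loss evenly up to a factor $1+\varepsilon$, then realizing the relaxation takes $\log_2(1/\varepsilon)+O(1)$ phase shifters per line (Theorem 4).

The construction uses the fact that each point of a disc is the mean of two points of its boundary circle. This is the principle of outphasing amplifiers [11] and of paired phase shifters in beamforming [12]. A related utility practice is tap staggering, in which current is circulated between parallel transformers to absorb reactive power. The contribution here is the use of this principle to convexify OPF, together with the matching lower bounds.

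*Notation:* The symbol $\mathrm i$ is the imaginary unit, $*$ denotes complex conjugation, and $\operatorname{conv}$ denotes the convex hull. A *unit number* is a complex number of modulus one.

## II. PROBLEM FORMULATION

Let $(\mathcal N,\mathcal L)$ be a connected simple graph with buses $\mathcal N=\{1,\dots,n\}$, $n\ge2$, and let $\mathcal N(k)$ be the set of neighbors of bus $k$. Line $(l,m)$ has admittance $y_{lm}=g_{lm}-\mathrm i b_{lm}$ with $g_{lm},b_{lm}>0$. Before any modification, the complex power entering the line at bus $l$ is

$$S_{lm}=y_{lm}^*\left(|V_l|^2-V_lV_m^*\right).\tag{1}$$

Fixed shunts are omitted. They add terms linear in $|V_k|^2$ to the balance equations, which preserves all convexity statements below. In the lower bounds, where $|V_k|=1$, they can be absorbed into the loads.

*Definition 1:* A *design with $t$ controls* consists of a compact set $\mathcal U\subset\mathbf R^t$ and functions $S_{lm}(\mathbf V,u)$, $S_{ml}(\mathbf V,u)$ on $\mathbf C^n\times\mathcal U$ for each line, such that:

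- the functions are Lipschitz on bounded sets;
- they are unchanged when $\mathbf V$ is multiplied by a unit number;
- they reduce to (1) at some neutral setting $u_0\in\mathcal U$.

A pair $(\mathbf V,u)$ is called a *state*.

This covers phase shifters, tap changers, and series or shunt compensators with bounded ranges that avoid resonance. One control may act on many lines. Any power drawn by a device is booked to an adjacent line, so its dissipation is part of that line's loss.

Write $P_{lm}=\operatorname{Re}S_{lm}$. Let $H_{lm}=P_{lm}+P_{ml}$ be the loss of a line, and let $S_k=\sum_{m\in\mathcal N(k)}S_{km}$ be the injection at bus $k$.

*OPF:* Minimize $\sum_k f_k(P_{G_k})$ over the state and the generation $(\mathbf P_G,\mathbf Q_G)$, subject to

$$S_k=P_{G_k}-P_{D_k}+\mathrm i\,(Q_{G_k}-Q_{D_k}),\tag{2a}$$

$$P_k^{\min}\le P_{G_k}\le P_k^{\max},\qquad Q_k^{\min}\le Q_{G_k}\le Q_k^{\max},\tag{2b}$$

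$$(V_k^{\min})^2\le|V_k|^2\le(V_k^{\max})^2,\tag{2c}$$

$$P_{lm}\le P_{lm}^{\max},\qquad P_{ml}\le P_{lm}^{\max},\qquad H_{lm}\le H_{lm}^{\max},\tag{2d}$$

for all buses and lines. The costs $f_k:\mathbf R\to\mathbf R$ are convex and all limits are finite. An unmodified line has $H_{lm}=g_{lm}|V_l-V_m|^2$. Thus (2d) combines two of the line limits considered in [1], namely those on active flow and on voltage difference.

The dual problem is formed by attaching multipliers to all of (2). A design *guarantees zero duality gap* if the primal and dual optimal values agree for all loads, limits and costs. An infeasible OPF has value $+\infty$.

The SOCP relaxation, called ROPF 3 in [1], replaces $|V_k|^2$ by $W_{kk}$ and imposes

$$S_{lm}=y_{lm}^*(W_{ll}-W_{lm}),\quad W_{ml}=W_{lm}^*,\quad W_{kk}\ge0,\quad |W_{lm}|^2\le W_{ll}W_{mm}.\tag{3}$$

The designs constructed in this paper have the following form.

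*Definition 2:* In a *split design*, each line is replaced by one or more parallel *circuits*. Their admittances $y_j$ sum to $y_{lm}$ and satisfy $g_j:=\operatorname{Re}y_j>0$. A circuit either carries an ideal phase shifter with angle $\gamma_j\in[-\pi,\pi]$ or is *unshifted*, meaning $\gamma_j=0$. Parallel unshifted circuits act as one, so each line is taken to have at most one. The set of lines that have an unshifted circuit is denoted by $\mathcal A$.

Orient each line, write $V_k=v_ke^{\mathrm i\theta_k}$, and define the *phase* of circuit $j$ of line $(l,m)$ as $z_j=e^{\mathrm i(\theta_l-\theta_m+\gamma_j)}$. Then

$$S_{lm}=\sum_j y_j^*(v_l^2-v_lv_mz_j),\qquad S_{ml}=\sum_j y_j^*(v_m^2-v_lv_mz_j^*),\tag{4}$$

with sums over the circuits of the line. A split design with $t$ phase shifters is a design with $t$ controls and $u_0=0$. The design of [1] has one circuit per line, with $\mathcal A$ a spanning tree.

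## III. MAIN RESULTS

### A. Convexity and Zero Duality Gap

The *operating set* $\mathcal O$ of a design is the set of vectors $\big((|V_k|^2),(S_{lm},S_{ml})\big)$ produced by its states. The constraints (2) are affine in this vector and the generation. A *mixed solution* is a point of $\operatorname{conv}\mathcal O$ together with a generation vector such that (2) holds.

Write (2) as $c(x)\le0$, where $x=(\mathbf V,u,\mathbf P_G,\mathbf Q_G)$ and each equation is split into real inequalities. Let $\varphi(d)$ be the optimal value subject to $c(x)\le d$.

*Lemma 1:* The following statements hold for every design:

i) The function $\varphi$ is lower semicontinuous, and its finite values are attained.

ii) If $\varphi$ is convex, the duality gap is zero. In particular, this is the case when $\mathcal O$ is convex.

iii) The dual value is at most the cost of any mixed solution.

*Proof:* As $d$ ranges over a bounded set, (2b), (2c) and the compactness of $\mathcal U$ confine the feasible points to one compact set. Part (i) follows by continuity. Moreover, $\varphi$ never equals $-\infty$ and is finite for some $d$.

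The dual value is the biconjugate of $\varphi$ at $0$. A proper, convex, lower semicontinuous function equals its biconjugate [13, Theorem 12.2], which proves the first claim of (ii). If $\mathcal O$ is convex, then $\varphi$ is the value function of a convex program and hence is convex.

For (iii), fix nonnegative multipliers and average the Lagrangian over the states that make up the mixed solution, keeping the generation fixed. The average is at most the cost of the mixed solution. The infimum of the Lagrangian is therefore at most this cost as well. ∎

*Lemma 2:* In a split design in which $\mathcal A$ is a forest, the magnitudes $v_k\ge0$ and the unit numbers $z_j$ can all be prescribed independently.

*Proof:* The unshifted circuits prescribe $\theta_l-\theta_m$ on the edges of a forest. These equations can be solved by moving outward from a root of each component. Every other circuit has its own angle $\gamma_j$, which is then chosen to give the required phase. ∎

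### B. A Design with $2|\mathcal L|-n+1$ Phase Shifters

Define the *doubled design* as follows. Split every line into two circuits of admittance $y_{lm}/2$. Leave one circuit unshifted on each line of a spanning tree, and put a phase shifter on each of the other $2|\mathcal L|-n+1$ circuits.

*Theorem 1:* The operating set of the doubled design is exactly the set described by (3). Hence, this design guarantees zero duality gap, and its OPF problem is equivalent to ROPF 3.

*Proof:* Given a state, put $W_{kk}=v_k^2$ and $W_{lm}=v_lv_m(z_1+z_2)/2$, where $z_1,z_2$ are the two phases on line $(l,m)$. Then (4) implies (3).

Conversely, given a point of (3), put $v_k=\sqrt{W_{kk}}$. On each line, write

$$W_{lm}=v_lv_m\,e^{\mathrm i\alpha}\cos\beta,\qquad 0\le\beta\le\pi/2,$$

and choose $z_1=e^{\mathrm i(\alpha+\beta)}$ and $z_2=e^{\mathrm i(\alpha-\beta)}$. By Lemma 2, some state has these magnitudes and phases. Its flows are those in (3). The set (3) is convex, so Lemma 1 applies. ∎

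The proof also recovers an optimal state from any solution of ROPF 3. Where the cone constraint is tight, one can take $\beta=0$, and the two circuits behave as a single line. Where it is slack, the extra loss predicted by the relaxation is produced by a current circulating between the circuits. This loss is counted in (2d), and every load is met exactly.

### C. Lower Bound for Arbitrary Devices

One might hope that more versatile devices could manage with fewer controls. The next theorem excludes this on every network.

*Theorem 2:* Consider any design with $t<2|\mathcal L|-n+1$ controls, any loads, and any $\delta\in(0,\pi)$. There are convex quadratic costs and limits with

$$V_k^{\min}=V_k^{\max}=1,\qquad 0<P_{lm}^{\max}\le|y_{lm}|\delta,\qquad 0<H_{lm}^{\max}\le g_{lm}\delta^2,$$

for which OPF is feasible and has a positive duality gap.

*Proof:* The proof first finds a mixture of ordinary flow patterns that the design cannot produce. It then chooses the data so that only this pattern can have zero cost.

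*Step 1: An unattainable mixture.* Let $\mathcal X\subset\mathbf R^{2|\mathcal L|}$ be the set of active flow vectors $(P_{lm},P_{ml})$ of all states with unit voltage magnitudes. One bus angle can be fixed, so $\mathcal X$ is a Lipschitz image of a compact subset of $\mathbf R^{n-1+t}$. Since $n-1+t<2|\mathcal L|$, the set $\mathcal X$ has Lebesgue measure zero.

Let $\mathcal X_0\subseteq\mathcal X$ be the part obtained at the neutral setting with angles in the open set

$$\Omega=\{\theta:\ \delta>\theta_1>\theta_2>\dots>\theta_n>0\}.$$

For a line $(l,m)$ with $l<m$, put $\theta_{lm}=\theta_l-\theta_m\in(0,\delta)$. By (1),

$$\begin{aligned}P_{lm}&=g_{lm}(1-\cos\theta_{lm})+b_{lm}\sin\theta_{lm},\\ P_{ml}&=g_{lm}(1-\cos\theta_{lm})-b_{lm}\sin\theta_{lm}.\end{aligned}\tag{5}$$

Distinct lines give distinct Fourier frequencies in $\theta$. Hence the constant $1$ and the functions $\cos\theta_{lm}$, $\sin\theta_{lm}$ are linearly independent on $\mathbf R^n$, and by analyticity also on $\Omega$. Since $g_{lm},b_{lm}>0$, it follows from (5) that $\mathcal X_0$ lies in no affine hyperplane. Thus $\operatorname{conv}\mathcal X_0$ has positive measure, and there is a point

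$$p=(p_{lm},p_{ml})\in(\operatorname{conv}\mathcal X_0)\setminus\mathcal X .$$

Averaging the corresponding inequalities for (5) gives, for $l<m$,

$$p_{ml}<p_{lm},\qquad 0<p_{lm}\le|y_{lm}|\delta,\qquad 0<p_{lm}+p_{ml}\le g_{lm}\delta^2 .$$

*Step 2: The instance.* Fix all voltage magnitudes at $1$ and put $p_k=\sum_{m\in\mathcal N(k)}p_{km}$. Define

$$P_{lm}^{\max}=p_{lm},\qquad H_{lm}^{\max}=p_{lm}+p_{ml}\qquad(l<m),$$

$$f_k(P_{G_k})=(P_{G_k}-P_{D_k}-p_k)^2 .$$

Choose the generator limits wide enough to admit every state with unit voltage magnitudes, which is possible by compactness.

The neutral state with equal voltages carries no flow and is feasible. The convex combination that defines $p$ yields a mixed solution of cost zero. By Lemma 1, the dual value is at most zero and the primal value is attained. It remains to show that no feasible state has cost zero.

*Step 3: Zero cost determines every active flow.* Suppose that a feasible state has cost zero, so that $\sum_mP_{km}=p_k$ for all $k$. Summing over the buses gives

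$$\sum_{\mathcal L}H_{lm}=\sum_kp_k=\sum_{\mathcal L}H_{lm}^{\max}.$$

Every loss limit is therefore tight. The differences $\Delta_{lm}=P_{lm}-p_{lm}$ consequently satisfy $\Delta_{ml}=-\Delta_{lm}$, as well as $\sum_m\Delta_{km}=0$ for each $k$. Adding the latter equations for $k=1,\dots,r$ gives

$$\sum_{(l,m)\in\mathcal L:\ l\le r<m}\Delta_{lm}=0,\qquad r=1,\dots,n-1.$$

Each term is nonpositive by the active flow limit, so each term vanishes. Every line occurs in one of these sums. Hence the active flow vector of the state is $p$, which contradicts $p\notin\mathcal X$. ∎

Theorems 1 and 2 together give the main result.

*Corollary 1:* For every network as in Section II, the minimum number of controls in a design that guarantees zero duality gap is $2|\mathcal L|-n+1$.

*Remark 1:* The gap in Theorem 2 survives a sufficiently small loosening of all limits, including the voltage limits. The mixed solution remains feasible, and the primal value remains positive by Lemma 1(i).

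*Remark 2:* The quadratic costs in the proof are not monotone. If $P_{G_k}$ is instead fixed at $P_{D_k}+p_k$ through (2b), then OPF is infeasible while its dual is finite, whatever the costs. Example 1 below gives feasible instances with increasing costs for a narrower class of designs.

### D. Characterization of Split Designs

Group the circuits of each line into *bundles*, where two circuits belong to the same bundle if their admittances have the same argument. A bundle is *balanced* if its largest value of $|y_j|$ is at most the sum of the others. A bundle with one circuit is never balanced.

The following elementary fact about planar polygons will be used. For $r_j>0$, the sum $\sum_jr_jz_j$ over independent unit numbers $z_j$ ranges over the annulus

$$\max\Big\{0,\ 2\max_jr_j-\sum_jr_j\Big\}\le|z|\le\sum_jr_j .\tag{6}$$

*Theorem 3:* A split design guarantees zero duality gap if and only if

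a) $\mathcal A$ is a forest, and

b) every bundle is balanced.

*Proof of sufficiency:* For a bundle $B$ on line $(l,m)$, put

$$y_B=\sum_{j\in B}y_j,\qquad W_B=v_lv_m\sum_{j\in B}\frac{|y_j|}{|y_B|}z_j .$$

By Lemma 2 and (6), the variables $W_{kk}=v_k^2$ and $W_B$ range over the entire convex cone defined by $W_{kk}\ge0$ and $|W_B|^2\le W_{ll}W_{mm}$. By (4), the operating set is a real-linear image of this cone. Lemma 1(ii) completes this direction.

*Proof of necessity:* Assume that the design guarantees zero duality gap. Let $\mathcal E$ be the set of pairs $(\mathbf S,\mathbf H)$ of bus injections and line losses produced by states with unit voltage magnitudes.

We first show that $\mathcal E$ is convex. Given $(\mathbf S,\mathbf H)\in\operatorname{conv}\mathcal E$, take zero loads and costs, fix the voltage magnitudes at $1$, and fix the generation at $\mathbf S$. Set the loss limits to $\mathbf H$ and make the active flow limits large. This instance has a mixed solution, so its dual value is finite and OPF must be feasible. A feasible state has injections $\mathbf S$ and losses $\mathbf H'\le\mathbf H$. The entries of both $\mathbf H'$ and $\mathbf H$ sum to $\operatorname{Re}\sum_kS_k$. Thus $\mathbf H'=\mathbf H$, and $(\mathbf S,\mathbf H)\in\mathcal E$.

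Consequently, the operations of imposing linear equations, passing to the minimizers of a linear function, and taking a linear image can only produce convex sets from $\mathcal E$. Note also that at unit voltage magnitudes a line $e$ has loss

$$H_e=2\sum_jg_j(1-\operatorname{Re}z_j).\tag{7}$$

Hence $H_e=0$ if and only if all phases on $e$ equal $1$, in which case $e$ carries no flow.

*Condition (a).* Suppose that $\mathcal A$ contains a cycle. Take a spanning tree of the component of $(\mathcal N,\mathcal A)$ containing it, and delete a tree edge that lies on a fundamental cycle. This divides the buses of the component into sets $\mathcal N_1$ and $\mathcal N_2$, each connected in $\mathcal A$. The set $\mathcal K$ of lines of $\mathcal A$ joining them has at least two elements. Orient these lines from $\mathcal N_1$ to $\mathcal N_2$.

Impose $H_e=0$ for all $e\notin\mathcal K$. The bus angles are then constant on $\mathcal N_1$ and on $\mathcal N_2$. The unshifted circuits of $\mathcal K$ have one common phase $\zeta$, which is arbitrary. The phases of the shifted circuits of $\mathcal K$ are arbitrary and independent of $\zeta$.

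Let $y_e^0$ be the admittance of the unshifted circuit of $e\in\mathcal K$. Since $|\mathcal K|\ge2$, there are nonzero real numbers $\mu_e$ with $\sum_{e\in\mathcal K}\mu_e\operatorname{Re}y_e^0=0$. By (7), minimizing $\sum_{e\in\mathcal K}\mu_eH_e$ fixes each shifted phase on $e$ at $\operatorname{sign}\mu_e$ and leaves $\zeta$ free. On the set of minimizers,

$$\sum_{k\in\mathcal N_1}S_k=\text{constant}-\zeta\sum_{e\in\mathcal K}(y_e^0)^* .$$

The coefficient of $\zeta$ has nonzero real part. This linear image is therefore a circle of positive radius, which is not convex. This contradiction proves (a).

*Condition (b).* Let $B$ be a bundle on a line $(l,m)$, and impose zero loss on all other lines. By (a) and Lemma 2, the phases on $(l,m)$ remain independent. Write $y_j^*=|y_j|e^{\mathrm i\phi_j}$ with $|\phi_j|<\pi/2$, and let $\phi$ be the common angle of $B$. By (4),

$$\operatorname{Re}\{e^{-\mathrm i\phi}(S_l-S_m)\}=2\sum_j|y_j|\sin(\phi_j-\phi)\operatorname{Im}z_j .$$

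The coefficients vanish exactly for $j\in B$. Minimizing this function fixes each phase outside $B$ and leaves the phases in $B$ free. On the set of minimizers,

$$S_l=\text{constant}-e^{\mathrm i\phi}\sum_{j\in B}|y_j|z_j .$$

By (6), this image is convex only if $B$ is balanced. ∎

Condition (a) is the placement rule of [1], and condition (b) takes the place of over-satisfaction. The two mechanisms can be combined. Suppose that exact balance is required only at a set of buses $\mathcal R\subseteq\mathcal N$. At the other buses, the equality in (2a) is replaced by "$\le$" in its real and imaginary parts. The proof of Lemma 1 is unaffected. Let $\mathcal L_{\mathcal R}$ be the set of lines with at least one end in $\mathcal R$.

*Corollary 2:* In this setting, among split designs in which $\mathcal A$ is a forest, the minimum number of phase shifters guaranteeing zero duality gap is

$$|\mathcal L|-n+1+|\mathcal L_{\mathcal R}|.$$

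*Proof:* For sufficiency, split only the lines of $\mathcal L_{\mathcal R}$ into equal halves. Leave one circuit unshifted on each line of a spanning tree and shift all others. As in Theorem 1, the operating set consists of the points of (3) whose cone constraints are tight outside $\mathcal L_{\mathcal R}$.

Following [1, Lemma 2], any point of (3) can be brought to this form by increasing $\operatorname{Re}W_{lm}$ on the lines outside $\mathcal L_{\mathcal R}$. This increases no active or reactive flow, and it changes no voltage magnitude and no injection in $\mathcal R$. Thus $\varphi$ equals the value function of the convex relaxation, and Lemma 1(ii) applies.

For necessity, suppose that a line $(l,m)$ with $l\in\mathcal R$ has a single circuit, with phase $z$. Fix unit voltage magnitudes, give all other lines zero loss limits, fix $S_l=y_{lm}^*$, and make the remaining limits wide. Since $S_l=y_{lm}^*(1-z)$, no state is feasible. However, Lemma 2 provides states with $z=1$ and $z=-1$, and their average is a mixed solution.

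A design with a guaranteed zero gap therefore has at least $|\mathcal L|+|\mathcal L_{\mathcal R}|$ circuits. At most $n-1$ of them are unshifted. ∎

In particular, within this class, prohibiting over-satisfaction at one bus costs as many extra phase shifters as the degree of that bus. Unlike [1, Theorem 6], this statement retains all voltage and line limits and needs no relation among the admittances.

### E. Limits on Individual Circuits

The limits (2d) apply to a line as a whole, but its circuits may heat unevenly. Say that a split design has *margin* $\kappa\ge1$ if every point of (3) is produced by some state in which each circuit $j$ of each line $(l,m)$ satisfies

$$g_j\,|v_lz_j-v_m|^2\le\kappa\,\frac{g_j}{g_{lm}}H_{lm}.\tag{8}$$

The left side is the loss in the circuit. The right side is $\kappa$ times its proportional share of the loss in the line.

*Theorem 4:* The following statements hold:

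i) For each $\nu\ge2$, there is a split design with $\nu$ circuits per line and $\nu|\mathcal L|-n+1$ phase shifters that guarantees zero duality gap and has margin $(1-2^{1-\nu})^{-1}$.

ii) If a split design has margin $\kappa$ and one of its lines has $\nu$ circuits, then $\kappa\ge1+2^{-\nu}$.

iii) For $0<\varepsilon\le1$, the minimum number of phase shifters in a split design with margin $1+\varepsilon$ lies between $|\mathcal L|(\log_2\frac1\varepsilon-1)$ and $|\mathcal L|(\log_2\frac1\varepsilon+3)$.

*Proof of Part (i):* Define the list of weights for $\nu=1$ as $(1)$. The list for $\nu\ge2$ is $1/2$ followed by the halved list for $\nu-1$. This gives $(\frac12,\frac12)$, $(\frac12,\frac14,\frac14)$, and so on. Give the circuits admittances $\omega_jy_{lm}$, where $\omega_j$ are these weights. Leave one circuit unshifted on each line of a spanning tree and shift all others. Theorem 3 gives zero duality gap.

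Put $h(z)=1-\operatorname{Re}z$.

*Claim:* Let $\nu\ge1$ and $\tau\ge0$. Every $z$ with $|z|\le1$ and $h(z)\le(1-2^{1-\nu})\tau$ can be written as $\sum_j\omega_jz_j$ with unit numbers $z_j$ satisfying $h(z_j)\le\tau$.

For $\nu=1$, the hypothesis forces $z=1$. For $\nu\ge2$, write $z=e^{\mathrm i\alpha}\cos\beta$ with $0\le\beta\le\pi/2$, and put $\zeta_\pm=e^{\mathrm i(\alpha\pm\beta)}$. The mean of $h(\zeta_+)$ and $h(\zeta_-)$ is $h(z)\le\tau$. If both values are at most $\tau$, take $z_1=\zeta_+$ and let all other $z_j$ equal $\zeta_-$.

Otherwise, one value exceeds $\tau$ and the other is below $\tau$. By continuity, there is $z_1=e^{\mathrm i(\alpha+\psi)}$ with $|\psi|\le\beta$ and $h(z_1)=\tau$. The point $z'=2z-z_1$ satisfies

$$|z'|^2=1+4\cos\beta\,(\cos\beta-\cos\psi)\le1,$$

$$h(z')=2h(z)-\tau\le(1-2^{2-\nu})\tau .$$

Since $z=(z_1+z')/2$, the claim follows by applying the induction hypothesis to $z'$.

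Now take a point of (3), and put $v_k=\sqrt{W_{kk}}$ and $\kappa=(1-2^{1-\nu})^{-1}$. On a line with $v_lv_m=0$, any phases give the correct flows and satisfy (8). On any other line, apply the claim with $z=W_{lm}/(v_lv_m)$ and $\tau=\kappa h(z)$. Then

$$|v_lz_j-v_m|^2=(v_l-v_m)^2+2v_lv_mh(z_j)\le\kappa\left[(v_l-v_m)^2+2v_lv_mh(z)\right]=\kappa\frac{H_{lm}}{g_{lm}} .$$

By Lemma 2, all these phases are realized by one state.

*Proof of Part (ii):* It may be assumed that $\kappa\le2$. Fix $\eta\in(0,\frac12]$ and put $\tau=\kappa\eta\le1$. Let $\sigma(x)=\sqrt{x(2-x)}$. This function is increasing and concave on $[0,1]$, with $\sigma(0)=0$.

Consider points of (3) with all $W_{kk}=1$ and, on the given line,

$$W_{lm}=1-\eta+\mathrm is,\qquad |s|\le\sigma(\eta).$$

Take a state that produces such a point and satisfies (8). Equation (4) gives $S_{lm}+S_{ml}^*=2\sum_jg_j(1-z_j)$. Comparison with (3) shows that $W_{lm}=\sum_j\omega_jz_j$, where now $\omega_j=g_j/g_{lm}$. The numbers $h_j=h(z_j)$ therefore satisfy $\sum_j\omega_jh_j=\eta$, and (8) gives $h_j\le\tau$.

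Write $\operatorname{Im}z_j=\epsilon_j\sigma(h_j)$ with $\epsilon_j=\pm1$. Monotonicity and concavity give

$$0\le\sigma(\tau)-\sigma(h_j)\le\sigma(\tau)(1-h_j/\tau),\qquad \sigma(\tau)\le\kappa\sigma(\eta).$$

Hence

$$\Big|s-\sigma(\tau)\sum_j\epsilon_j\omega_j\Big|\le\sigma(\tau)\Big(1-\frac1\kappa\Big)\le(\kappa-1)\,\sigma(\eta).$$

There are $2^\nu$ sign patterns. The interval $[-\sigma(\eta),\sigma(\eta)]$ is thus covered by $2^\nu$ intervals of length $2(\kappa-1)\sigma(\eta)$, which implies $2^\nu(\kappa-1)\ge1$.

*Proof of Part (iii):* For $\nu\ge2$, the margin in Part (i) is at most $1+2^{2-\nu}$. Taking $\nu=\lceil\log_2\frac1\varepsilon\rceil+2$ gives the upper bound. By Part (ii), each line needs at least $\log_2\frac1\varepsilon$ circuits, and at most one of them is unshifted. This gives the lower bound. ∎

The case $\nu=2$ shows that the doubled design has margin $2$, which is a factor $\sqrt2$ in current. Part (ii) shows that no split design has margin $1$. Its proof is a quantitative form of an observation used in [8]: an average of points of an arc lies on the chord only if all the points are endpoints.

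## IV. EXAMPLES

*Example 1:* This example shows that a single circuit can cause a gap in a feasible instance with increasing costs. Consider a split design in which $\mathcal A$ is a forest and some line $(l,m)$, of admittance $g-\mathrm ib$, has only one circuit. The design of [1] is of this kind.

Fix unit voltage magnitudes and give all other lines zero loss limits. Use the generator limits to require reactive injections of at least $q\in(0,2b]$ at both $l$ and $m$, and make the remaining limits wide. Minimize total generation, which equals total load plus $H_{lm}$.

If the circuit has phase $e^{\mathrm i\theta}$ with $|\theta|\le\pi$, the two reactive constraints become

$$b(1-\cos\theta)-g|\sin\theta|\ge q .$$

The value $\theta=\pi$ is feasible. Every feasible angle satisfies $|\theta|>2\arctan(g/b)$, and so

$$H_{lm}=2g(1-\cos\theta)>\frac{4g^3}{g^2+b^2}.$$

On the other hand, define $\beta$ by $1-\cos\beta=q/b$. The average of the states with $\theta=\beta$ and $\theta=-\beta$ is a mixed solution with loss $2gq/b$. The ratio of the true minimum loss to this value tends to infinity as $q\to0$.

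For $g=1$, $b=3$ and $q=0.03$, the single circuit loses more than $0.4$. The doubled line, with its circuits at about $\pm8.1^\circ$, meets the same constraints with loss $0.02$.

*Example 2:* On a radial network, [1] needs no phase shifters when over-satisfaction is allowed. Under exact balance, Corollary 1 gives a minimum of $n-1$ controls. For a network with 30 buses and 41 lossy inductive lines, the size of the IEEE 30-bus system, the design of [1] uses 12 phase shifters. The minimum under exact balance is 53.

The arrangement matters as well as the count. On a triangle, the doubled design guarantees zero duality gap with four phase shifters. If one of its lines is split in the ratio $60:40$ instead of equally, Theorem 3 shows that the guarantee is lost, even with phase shifters on all six circuits.

## V. CONCLUSIONS

For a connected network of lossy inductive lines with limits on total active flow and total loss, guaranteeing zero duality gap under exact power balance takes precisely $2|\mathcal L|-n+1$ scalar controls. This is one more per line than the design of Sojoudi and Lavaei uses with load over-satisfaction. Ideal phase shifters on doubled lines attain the bound, and no devices within Definition 1 improve on it. Among split designs, the guarantee holds exactly when the unshifted circuits form a forest and every bundle is balanced. Realizing the relaxation with losses shared evenly up to a factor $1+\varepsilon$ takes $\log_2(1/\varepsilon)+O(1)$ phase shifters per line.

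The lower bounds concern guarantees that hold for all data. They do not bound the running time of algorithms for OPF, and a particular instance may have zero duality gap with far fewer controls.
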